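# Treewidth and the winner's curse in factorial experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the largest arm mean in a randomized $2^K$ factorial experiment with $N$ units. The factorial effects lie in a known hereditary working model and the potential outcomes are sub-Gaussian, but nothing is assumed about effect sizes or gaps between arms. In a uniform design with $O(K)$ effects, the plug-in estimator has worst-case error of order $K/\sqrt N$. We show that error $o(K/\sqrt N)$ is attainable in nearly uniform designs whenever the interaction graph has bounded treewidth. For nearest-neighbor interactions on a square grid, no estimator and no fixed allocation of units can improve the order, even after perfect screening. Consequently, over a minor-closed class of interaction graphs, the winner's curse can be reduced in order if and only if the class has bounded treewidth. Treewidth of order $\log\log\log K$ can already prevent any such reduction.

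**Keywords:** best arm; design-based inference; graph minor; heredity; minimax estimation; nonsmooth functional

## 1 Introduction

### 1.1 Motivation

Many factorial experiments are run to learn how well the best treatment combination performs. The largest fitted arm mean overstates this quantity, because it is a maximum of $2^K$ noisy estimates.

Shi, Wang and Ding (2025, Section 6) treat this problem by screening the factorial effects and then averaging over the arms that appear tied for first place. Their theory needs perfect screening, a gap separating the leading arms from the others, and a bound on the number of arms compared. An analyst can rarely verify the gap. This leaves a basic question: does a sparse hereditary model, by itself, allow the winner's curse to be corrected?

### 1.2 Our contribution

The answer depends on the graph that records which factors interact. Throughout, the working model is known and the potential outcomes are sub-Gaussian.

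First, for bounded treewidth and nearly uniform designs, we construct an estimator whose error is of smaller order than that of the plug-in estimator (Theorem 1). The guarantee is design-based. It allows arbitrary effect sizes, ties, heterogeneous unit-level effects and one unit per arm.

Second, a $k\times k$ grid minor forces error of order $k^2/\sqrt N$ under every fixed allocation of $N\ge K$ units (Theorem 2). This remains true when the set of nonzero effects is revealed and all of them are large.

Third, these results give a necessary and sufficient condition for every minor-closed class of graphs (Corollary 1). We also show that extremely slow growth of the treewidth can destroy the improvement (Theorem 3).

### 1.3 Literature review

With main effects only, the best arm mean is an intercept plus an $\ell_1$ norm. In the Gaussian model, Cai and Low (2011) found the rate $K/\sqrt{N\log K}$ for this functional, building on Lepski et al. (1999). This is the closest earlier result. Its method, unbiased estimation of a polynomial approximation, relies on the functional being a sum of small pieces. Interactions destroy that structure. We use the method as one step of a recursion.

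Andrews et al. (2024) study the mean of the selected arm, which is a different target. Kong et al. (2020) show that optimal values can be easier to learn than optimal policies in certain contextual bandits. Van Doornmalen et al. (2026) determine the cost of learning a Boolean polynomial uniformly over all arms. Lower bounds for that task do not apply to the maximum alone.

Treewidth is known to govern the computational cost of exact inference in graphical models (Chandrasekaran et al., 2008), and bounded width also helps in property testing (Newman, 2002). Approximate optimization with nonnegative rewards remains easy on planar graphs (Baker, 1994; Romero et al., 2021). Our obstruction is statistical, and it does occur on planar graphs.

The lower bounds combine several classical devices: secret sharing (Shamir, 1979), code concatenation (Forney, 1966), reduction of noise to erasures (Duc et al., 2014), recursive layouts (Leiserson, 1980), and planar encodings of constraints (McColl, 1981; Barahona, 1982).

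### 1.4 Notations

Write $[K]=\{1,\dots,K\}$ and $x_+=\max(x,0)$. The letters $c,C$ denote positive constants whose values may change.

A graph $H$ is a *minor* of $G$ if its vertices can be represented by disjoint connected vertex sets of $G$, called *branch sets*, with an edge of $G$ between two sets whenever $H$ has the corresponding edge.

A *tree decomposition* of $G$ is a tree whose nodes carry vertex sets, called *bags*. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* is the least possible maximum bag size, minus one.

## 2 The best arm in a factorial experiment: A general setup

The arms are $z\in\{-1,1\}^K$. Unit $i\in[N]$ has fixed potential outcomes $Y_i(z)$, with means $\overline Y(z)$ and deviations $\epsilon_i(z)=Y_i(z)-\overline Y(z)$. Complete randomization assigns a fixed number $N(z)\ge0$ of units to arm $z$. We observe the assignments $Z_i$ and the outcomes $Y_i=Y_i(Z_i)$.

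For $e\subset[K]$, put $g_e(z)=\prod_{k\in e}z_k$ and $\tau_e=2^{-K}\sum_z g_e(z)\overline Y(z)$.

A *working model* $\mathbb M$ is a family of nonempty subsets of $[K]$ that contains all singletons and is closed under taking nonempty subsets. The closure requirement is strong heredity. The two-element members of $\mathbb M$ are the edges of its *interaction graph* $G(\mathbb M)$. If that graph has treewidth at most $w$, then every effect has order at most $w+1$ and $|\mathbb M|\le 2^wK$.

**Condition 1** (Nearly uniform design). *For a constant $\underline c>0$, we have $N_0:=\min_zN(z)\ge \underline c\,N/2^K$.*

**Condition 2** (Sub-Gaussian potential outcomes). *For every $z$, we have $N^{-1}\sum_i\exp\{\epsilon_i(z)^2/4\}\le2$.*

Condition 2 fixes the unit of measurement. Let $\mathcal P(\mathbb M)$ contain the populations that satisfy it and have $\tau_e=0$ for all nonempty $e\notin\mathbb M$. With $\theta=(\sqrt N\tau_e)_{e\in\mathbb M}$, the target is

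$$
\gamma=\max_z\overline Y(z)=\tau_\varnothing+N^{-1/2}h(\theta),\qquad h(\theta)=\max_z\sum_{e\in\mathbb M}\theta_eg_e(z).
$$

For given arm sizes, the normalized minimax risk is

$$
R(\mathbb M)=\sqrt N\,\inf_{\widehat\gamma}\ \sup_{\mathcal P(\mathbb M)}\mathbb E|\widehat\gamma-\gamma|,
$$

where estimators may be randomized.

**Example 1** (Sparse hereditary models). *Main effects alone give treewidth $0$. One factor interacting with all others gives treewidth $1$. Allowing interactions among any $w+1$ consecutive factors gives treewidth at most $w$. The grid model places $K=k^2$ factors in a square array and lets horizontal and vertical neighbors interact. It has fewer than $3K$ effects and treewidth $k$.*

Let $\widehat\tau_e$ be the factorial effects computed from the observed arm means. The plug-in estimator based on restricted least squares is $\widehat\gamma_{\rm R}=\widehat\tau_\varnothing+\max_z\sum_{e\in\mathbb M}\widehat\tau_eg_e(z)$.

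**Proposition 1** (Size of the winner's curse). *Under Condition 1, $\sqrt N\sup_{\mathcal P(\mathbb M)}\mathbb E|\widehat\gamma_{\rm R}-\gamma|\le C|\mathbb M|$. With equal arm sizes and large $K$, the same quantity is at least $cK$.*

For models with $O(K)$ effects, the question is therefore whether $R(\mathbb M)=o(K)$.

## 3 Inference under bounded treewidth

### 3.1 Proposed procedure

Suppose Condition 1 holds and all effects in $\mathbb M$ have order at most $D$. Keep $N_0$ randomly chosen units in each arm. Choose disjoint sets $I_0,I_1,\dots\subset[K]$ of size $2D+1$, and define *fraction $t$* as the set of arms with

$$
g_{I_0}(z)=\dots=g_{I_{t-1}}(z)=1,\qquad g_{I_t}(z)=-1 .
$$

The fractions are disjoint, and any fixed number of them exist when $K$ is large. On a fraction, $g_S$ averages to zero unless $S$ is a union of sets $I_l$. Hence the contrasts indexed by $\mathbb M\cup\{\varnothing\}$ are orthogonal on each fraction.

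Let $X_e^{(t)}$ be $\sqrt N$ times the average of $g_e(Z_i)Y_i$ over the kept units in fraction $t$. Each vector $X^{(t)}$ is unbiased for $\theta$.

A *subproblem* consists of a set $\mathbb A\subset\mathbb M$ and a subcube $\mathcal Z$ obtained by fixing some factors. Its value is

$$
h_{\mathbb A,\mathcal Z}(\theta)=\max_{z\in\mathcal Z}\sum_{e\in\mathbb A}\theta_eg_e(z).
$$

This function is $1$-Lipschitz in the $\ell_1$ norm.

Now let the treewidth be at most $w$. Lemma 3 below splits $\mathbb A$ into small blocks $\mathbb A_j$, each sharing at most $2(w+1)$ factors with the other blocks. An *entry* is a block together with a setting of its shared factors that is compatible with $\mathcal Z$. Its *weight* is $|\mathbb A_j|$. Each block has at most $\beta=4^{w+1}$ entries, and each arm $z\in\mathcal Z$ uses one entry per block.

Let $\phi_j(z)$ be the maximum contribution of block $j$ over the arms in $\mathcal Z$ that use the same entry as $z$. This is again the value of a subproblem. The unshared factors can be optimized separately in each block, so

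$$
h_{\mathbb A,\mathcal Z}(\theta)=\max_{z\in\mathcal Z}\phi(z),\qquad \phi(z)=\sum_j\phi_j(z). \tag{3.1}
$$

**Algorithm 1: One refinement of the best-arm estimate**

*Input:* a subproblem with $n=|\mathbb A|\ge1$; a rule that estimates subproblems with error about $\rho$ per effect; a block size $L$.

*Output:* an estimate $\widehat h$.

1. Form blocks of size at most $L$ and estimate every entry by the given rule. Put $U(z)=\sum_j\widehat\phi_j(z)$, $U^\star=\max_{z\in\mathcal Z}U(z)$ and $\Delta=\rho n/(8\beta)$.
2. Among the arms in $\mathcal Z$ with $U(z)\ge U^\star-\Delta$, repeatedly pick one that has weight more than $n/2$ on entries unused by earlier picks. Stop when none exists. Call the picks $z^1,\dots,z^r$.
3. Estimate each $\phi(z^i)$ using new fractions and the polynomial method of Lemma 2. Let $\widehat v$ be the largest estimate.
4. Return $\widehat h=U^\star+\Delta/2$ if $\widehat v\ge U^\star-\rho n+\Delta$. Otherwise return $\widehat h=U^\star-\Delta/2$.

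If some pick performs well, it raises the lower bound for the maximum. If all picks perform badly, their entries were overestimated. Every other contender shares many entries with a pick, so the upper bound falls. In either case the uncertainty shrinks by a fixed factor. We start from the plug-in rule based on $X^{(0)}$ and iterate with increasing block sizes.

### 3.2 Theoretical properties

**Theorem 1** (Correction under bounded treewidth). *Fix $w$ and $\underline c$. There is a sequence $\varepsilon_K\to0$, depending only on them, such that under Condition 1 every working model whose interaction graph has treewidth at most $w$ satisfies*

$$
R(\mathbb M)\le\varepsilon_KK .
$$

By Markov's inequality, this gives confidence intervals of length $o(K/\sqrt N)$ with any fixed coverage below one, uniformly over $\mathcal P(\mathbb M)$.

## 4 Inference under unbounded treewidth

### 4.1 Grid interactions

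The grid can be cut into small squares by deleting a small share of its edges. This suggests that it should behave like the models in Theorem 1. It does when the interactions are weak.

**Proposition 2** (Weak interactions). *Assume Condition 1 and fix $B$. In the grid model, restricted to populations with $|\theta_e|\le B$ for all interactions $e$, some estimator has worst-case risk $o(K/\sqrt N)$.*

Without that restriction, the conclusion is false.

**Theorem 2** (Grid minors prevent correction). *There are absolute constants $c,k_0>0$ with the following property. Suppose $G(\mathbb M)$ has the $k\times k$ grid as a minor, where $k\ge k_0$. Take any fixed arm sizes with $N\ge K$. For every estimator, some population in $\mathcal P(\mathbb M)$ satisfies*

$$
\mathbb P\{|\widehat\gamma-\gamma|\ge ck^2/\sqrt N\}\ge1/4 .
$$

*For any $\Lambda>0$, this holds already over a family of populations that share one strongly hereditary set of nonzero effects, all larger than $\Lambda$ in absolute value.*

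Thus the plug-in estimator is minimax rate optimal for the grid model under Condition 1. Moreover, every interval with uniform coverage $0.95$ has length at least $cK/\sqrt N$ with probability at least $0.2$ for some population. Perfect screening does not help, since the set of nonzero effects can be revealed to the analyst.

In the proof, strong interactions act as constraints that make the leading arms form an error-correcting code. Small changes in the main effects then move the maximum substantially while leaving almost no trace in the data.

### 4.2 A dichotomy and its sharpness

**Corollary 1** (Treewidth dichotomy). *Assume Condition 1. Let $\mathcal G$ be a class of graphs closed under taking minors. The following are equivalent.*

*(i) $R(\mathbb M)/K\to0$ along every sequence of working models with $G(\mathbb M)\in\mathcal G$ and $K\to\infty$.*

*(ii) $\mathcal G$ has bounded treewidth.*

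*If these fail and $\mathcal G$ is not the class of all graphs, the plug-in estimator attains the worst-case minimax rate over $\mathcal G$, which is $K/\sqrt N$.*

The fixed bound on $w$ in Theorem 1 can hardly be relaxed.

**Theorem 3** (Slowly growing treewidth). *There are absolute constants $c,K_0>0$ such that, for all $w\ge36$ and $K\ge K_0$, some working model with at most $2K$ effects and treewidth at most $w$ satisfies*

$$
R(\mathbb M)\ge cK(\log_2K)^{-16\cdot2^{-w/18}}
$$

*for all fixed arm sizes with $N\ge K$. In particular, $R(\mathbb M)\ge2^{-16}cK$ if $w\ge18\log_2\log_2\log_2K$.*

## 5 Discussion

Sparsity, heredity and perfect screening do not by themselves allow the winner's curse to be reduced in order. Some further restriction is needed, such as a gap between arms or bounded treewidth.

These results describe what is possible in principle. The proof of Theorem 1 gives no useful rate for $\varepsilon_K$, and the constant in Theorem 2 is very small. Corollary 1 classifies minor-closed classes, and does not classify individual sequences of graphs. Sharp rates for fixed $w$, and lower bounds for sequential designs, remain open.

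## A Technical proofs

### A.1 Preliminaries: estimation from successive fractions

We use two published facts about a uniform permutation $\pi$ of $[m]$, where $m\ge2$. For real $a_{ji}$ and nonnegative $f_j$,

$$
\operatorname{Var}\sum_ja_{j\pi(j)}\le\frac1{m-1}\sum_{j,i}a_{ji}^2,\qquad
\mathbb E\prod_jf_j(\pi(j))\le\prod_j\Big\{\frac1m\sum_if_j(i)^2\Big\}^{1/2}. \tag{A.1}
$$

These are due to Hoeffding (1951) and Carlen et al. (2006), respectively. Condition 2 gives $N^{-1}\sum_i\epsilon_i(z)^2\le3$ and $N^{-1}\sum_i\exp\{s\epsilon_i(z)\}\le\exp(Cs^2)$ for all real $s$.

Work in the setting of Section 3.1. Put $\xi^{(t)}=X^{(t)}-\theta$. Let $\mathcal F_t$ record the identities and arms of the kept units in fractions $0,\dots,t$.

**Lemma 1** (Successive fractions). *There are constants $C_t$, depending only on $t$ and $\underline c$, such that:*

*(i) $\mathbb E\exp\langle a,\xi^{(t)}\rangle\le\exp(C_t\|a\|_2^2)$ for every nonrandom vector $a$;*

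*(ii) $\mathbb E|\langle a,\xi^{(t)}\rangle|\le C_t(\mathbb E\|a\|_2^2)^{1/2}$ for $t\ge1$ and every $\mathcal F_{t-1}$-measurable vector $a$.*

*Proof.* Fraction $t$ has $m=2^{K-t-1}N_0\ge2^{-t-1}\underline cN$ positions. Let $z_j$ be the arm and $\pi(j)$ the unit in position $j$. Write $g=(g_e)_{e\in\mathbb M}$ and $c_j=\langle a,g(z_j)\rangle$. Orthogonality gives

$$
\langle a,\xi^{(t)}\rangle=\frac{\sqrt N}{m}\sum_{j=1}^mc_j\epsilon_{\pi(j)}(z_j),\qquad\sum_jc_j^2=m\|a\|_2^2 .
$$

Part (i) follows from the second inequality in (A.1), applied to all $N$ positions with $f_j=1$ outside the fraction.

For (ii), condition on $\mathcal F_{t-1}$ and on the set $A$ of kept units in fraction $t$. By (A.1), the conditional variance is at most $3N^2\|a\|_2^2/\{m(m-1)\}$. The conditional mean is $\sqrt N\langle a,\overline b_A\rangle$, where $\overline b_A$ is the average over $i\in A$ of

$$
b_i=\frac1m\sum_jg(z_j)\epsilon_i(z_j).
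$$

We have $\sum_{i=1}^Nb_i=0$, and Bessel's inequality gives $\|b_i\|_2^2\le m^{-1}\sum_j\epsilon_i(z_j)^2$. Marginally, $A$ is a simple random sample. Hence $\mathbb E\|\overline b_A\|_2^2\le3/m$, whatever the size of $\mathbb M$. The Cauchy–Schwarz inequality completes the proof. □

**Lemma 2** (Sums over small blocks). *For every $L$ and $\varepsilon>0$ there is an integer $d$ with the following property. Let $\mathbb A_j$ be fixed disjoint sets of at most $L$ effects, with $n$ effects in total. Let $F_j$ be functions of $\theta_{\mathbb A_j}$ that are $1$-Lipschitz in $\ell_1$ and are chosen using $X^{(0)},\dots,X^{(T)}$. If fractions $0,\dots,T+d$ exist, some function $\widehat F$ of $X^{(0)},\dots,X^{(T+d)}$ satisfies*

$$
\mathbb E\Big|\widehat F-\sum_jF_j(\theta_{\mathbb A_j})\Big|\le\varepsilon n+C .
$$

*Here $d$ and $C$ depend only on $L,\varepsilon,\underline c$ and, for $C$, on $T$.*

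*Proof.* For $l\le L$, consider the continuous functions $f$ on $\mathbb R^l$ for which $f(u)\exp(-\|u\|_1/l)$ vanishes at infinity, with the corresponding weighted supremum norm. Polynomials are dense in this space. Indeed, a continuous functional that annihilates them is a signed measure with an exponential moment and with all moments zero. Its Fourier transform is analytic in a strip and vanishes, so the measure is zero.

The $1$-Lipschitz functions with $f(0)=0$ form a compact subset, by the Arzelà–Ascoli theorem. So for any $\eta>0$, a fixed finite list of polynomials approximates all of them within $\eta$, for all $l\le L$. Let $d$ be the largest degree in the list.

Put $u=\theta-X^{(0)}=-\xi^{(0)}$. Choose from the list an approximation $P_j$ to the function $v\mapsto F_j(X^{(0)}_{\mathbb A_j}+v)-F_j(X^{(0)}_{\mathbb A_j})$. The total approximation error at $u$ is at most $\eta\sum_j\sum_{e\in\mathbb A_j}\exp|u_e|$. By Lemma 1(i), its mean is at most $\varepsilon n/2$ for a suitable $\eta$.

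Define $\widehat F$ from $\sum_j\{F_j(X^{(0)}_{\mathbb A_j})+P_j(u_{\mathbb A_j})\}$ by replacing each monomial $\prod_su_{e_s}$ with $\prod_s(X^{(T+s)}_{e_s}-X^{(0)}_{e_s})$. The replacement error for one monomial is

$$
\sum_s\xi^{(T+s)}_{e_s}\prod_{s'<s}\big(u_{e_{s'}}+\xi^{(T+s')}_{e_{s'}}\big)\prod_{s'>s}u_{e_{s'}} .
$$

The total replacement error is therefore $\sum_{s\le d}\langle a^{(s)},\xi^{(T+s)}\rangle$, where $a^{(s)}$ is $\mathcal F_{T+s-1}$-measurable and supported on the $n$ effects. Each coordinate of $a^{(s)}$ is a sum of boundedly many products with bounded coefficients. Hölder's inequality and Lemma 1(i) give $\mathbb E\|a^{(s)}\|_2^2\le Cn$. By Lemma 1(ii), the mean absolute replacement error is at most $C\sqrt n\le\varepsilon n/2+C'$. □

### A.2 Proof of Theorem 1

We begin with a standard decomposition.

**Lemma 3** (Blocks with few shared factors). *Suppose $G(\mathbb M)$ has treewidth at most $w$. For every integer $L\ge1$, any $n$ effects can be partitioned into at most $6n/L+1$ blocks of size at most $L$, each sharing at most $2(w+1)$ factors with the other blocks.*

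*Proof.* Each effect is a clique, so it lies in a bag. By duplicating bags, take a rooted binary tree decomposition in which each effect is assigned to a bag containing it, with at most one effect per node.

Repeatedly mark a deepest node whose remaining subtree holds at least $L$ effects, and set that subtree aside. This marks at most $n/L$ nodes. Also mark all lowest common ancestors of marked nodes, which at most doubles the count.

After deleting the marked nodes, there are at most $4n/L+1$ components. Each holds fewer than $L$ effects and has at most two marked neighbors. Take the nonempty sets of effects in the components and in the individual marked nodes as blocks. A shared factor of a component lies in the bag of one of its marked neighbors. A shared factor of a marked node lies in its own bag. □

Call $\rho>0$ *attainable* if for every $\varepsilon>0$ there are $T$ and $C$, depending only on $w,\underline c,\rho,\varepsilon$, with the following property. Whenever fractions $0,\dots,T$ exist, every subproblem has an estimator based on $X^{(0)},\dots,X^{(T)}$ such that, throughout $\mathcal P(\mathbb M)$,

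$$
\mathbb E\big(|\widehat h-h_{\mathbb A,\mathcal Z}(\theta)|-\rho|\mathbb A|\big)_+\le\varepsilon|\mathbb A|+C. \tag{A.2}
$$

**Base case.** The estimator $h_{\mathbb A,\mathcal Z}(X^{(0)})$ has error at most $\|\xi^{(0)}_{\mathbb A}\|_1$. Summing Lemma 1(i) over sign vectors gives $\mathbb E\exp\|\xi^{(0)}_{\mathbb A}\|_1\le\exp(\rho_0|\mathbb A|)$, where $\rho_0=C_0+\log2$. Since $x_+\le\exp x$, the number $\rho_0$ is attainable.

**Induction step.** Suppose $\rho$ is attainable. We show that Algorithm 1 attains $\rho'=\{1-1/(16\beta)\}\rho$. Given $\varepsilon$, use (A.2) with $\varepsilon'=\varepsilon/(6\beta)$, and call its constants $T'$ and $C'$. Choose $L\ge6C'/\varepsilon'$.

For each entry, let $\widetilde\phi_j$ be the point of the interval $[\widehat\phi_j-\rho|\mathbb A_j|,\ \widehat\phi_j+\rho|\mathbb A_j|]$ nearest to $\phi_j$. Let $\Xi$ be the sum of $|\widetilde\phi_j-\phi_j|$ over all entries. By (A.2) and Lemma 3,

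$$
\mathbb E\,\Xi\le2\beta\varepsilon'n+\beta C'. \tag{A.3}
$$

Put $\widetilde\phi=\sum_j\widetilde\phi_j$, $\widetilde h=\max_{z\in\mathcal Z}\widetilde\phi(z)$ and $\widetilde v=\max_i\widetilde\phi(z^i)$. Then $|\widetilde h-U^\star|\le\rho n$ and $\widetilde v\le\widetilde h$. We claim that

$$
\widetilde v\le U^\star-\rho n+2\Delta\quad\Longrightarrow\quad\widetilde h\le U^\star+\rho n-\Delta. \tag{A.4}
$$

The entries have total weight at most $\beta n$, so the number of picks satisfies $1\le r\le2\beta$. Define

$$
x_j(z)=\widetilde\phi_j(z)-\widehat\phi_j(z)+\rho|\mathbb A_j|\in[0,\,2\rho|\mathbb A_j|].
$$

Since $U(z^i)\ge U^\star-\Delta$, the premise of (A.4) gives $\sum_jx_j(z^i)\le3\Delta$ for every $i$.

If $U(z)<U^\star-\Delta$, then $\widetilde\phi(z)\le U^\star+\rho n-\Delta$ directly. Otherwise, by the stopping rule, $z$ has weight at least $n/2$ on entries used by the picks. It therefore shares weight at least $n/(4\beta)$ with a single pick. Hence

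$$
\sum_jx_j(z)\le3\Delta+2\rho\{n-n/(4\beta)\}=2\rho n-\Delta .
$$

As $\widetilde\phi(z)=U(z)-\rho n+\sum_jx_j(z)$, this proves (A.4).

Now consider the interval $\widehat h\pm\rho'n$, noting that $\rho'n=\rho n-\Delta/2$.

- If $\widehat v\ge U^\star-\rho n+\Delta$, the interval is $[U^\star-\rho n+\Delta,\ U^\star+\rho n]$. Since $\widetilde h\ge\widetilde v$, its distance from $\widetilde h$ is at most $|\widehat v-\widetilde v|$.
- Otherwise the interval is $[U^\star-\rho n,\ U^\star+\rho n-\Delta]$. By (A.4), it contains $\widetilde h$ when $|\widehat v-\widetilde v|\le\Delta$. Its distance from $\widetilde h$ never exceeds $\Delta$, so this distance is again at most $|\widehat v-\widetilde v|$.

Together with (3.1), this gives

$$
\big(|\widehat h-h_{\mathbb A,\mathcal Z}(\theta)|-\rho'n\big)_+\le\big|\widehat v-\max_i\phi(z^i)\big|+2\Xi .
$$

The picks are functions of $X^{(0)},\dots,X^{(T')}$. Repeat picks if necessary so that there are exactly $2\beta$, and apply Lemma 2 with accuracy $\varepsilon'$ to each. By (A.3), the right side has mean at most $6\beta\varepsilon'n+C=\varepsilon n+C$. Thus $\rho'$ is attainable.

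**Conclusion.** By induction, arbitrarily small $\rho$ are attainable. Apply (A.2) to $\mathbb M$ and the whole cube, and set $\widehat\gamma=\widehat\tau_\varnothing+\widehat h/\sqrt N$. By (A.1), $\operatorname{Var}\widehat\tau_\varnothing\le C/N$. For large $K$ we obtain $R(\mathbb M)\le(\rho+\varepsilon)2^wK+C$. Since $\rho$ and $\varepsilon$ are arbitrarily small, the theorem follows. □

### A.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Each $\widehat\tau_e$ is unbiased, with variance at most $C/N$ by (A.1). The upper bound follows from the Lipschitz property.

For the lower bound, draw $Y_i(z)=\eta_i$ with independent standard normal $\eta_i$. Condition 2 holds with probability tending to one as $N\to\infty$. Indeed, $(\eta_i-\overline\eta)^2\le1.2\eta_i^2+6\overline\eta^2$ and $\mathbb E\exp(0.3\eta_1^2)<2$.

With equal arm sizes, $\sqrt N(\widehat\gamma_{\rm R}-\gamma)=h(\xi)$ for a standard normal vector $\xi$. Evaluate the objective at $z_k=\operatorname{sign}\xi_{\{k\}}$. The main effects contribute at least $K/2$ with probability tending to one, and the interactions contribute a conditionally symmetric variable. Averaging over populations proves the claim. □

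*Proof of Proposition 2.* Cut the grid into rectangles with sides at most $l$ by dropping at most $2K/l$ interactions. This changes $h$ by at most $2BK/l$, and leaves a sum over blocks of at most $3l^2$ effects. Apply Lemma 2 with $T=0$. Let $K\to\infty$, then $\varepsilon\to0$ and $l\to\infty$. □

### A.4 Two lemmas for the lower bounds

Fix $\lambda=2^{-10}$, and identify a bit $x$ with the sign $(-1)^x$.

Call a nonempty set $\mathcal C\subset\{-1,1\}^n$ *realizable in $G$* if there are a minor $H$ of $G$ and a quadratic polynomial $\Psi$ in bits indexed by the vertices of $H$ such that:

- every branch set has at least two vertices;
- $\Psi$ takes nonnegative integer values and has cross terms only along edges of $H$;
- the zero set of $\Psi$, projected on $n$ designated coordinates, is $\mathcal C$.

**Lemma 4** (From codes to experiments). *Let $\mathcal C$ be realizable in $G(\mathbb M)$. Suppose there are two laws for $y\in\{-1,1\}^n$, the first supported on $\mathcal C$ and the second on words at Hamming distance at least $\delta n$ from $\mathcal C$. Suppose the resulting laws of $\lambda y+\mathcal N(0,I_n)$ have total variation distance at most $1/4$.*

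*If $N$ and $\delta^2n$ exceed an absolute constant, then for any fixed arm sizes the conclusions of Theorem 2 hold with $k^2$ replaced by $\delta^2n$.*

*Proof.* **Imposing the constraints.** Write $\Psi$ in multilinear form in the signs. Regard it as a function of $z$ by placing each linear term on a vertex of the relevant branch set, and each cross term on an edge between the relevant branch sets.

Choose a spanning tree in each branch set. Let $W(z)$ be the sum of $1-z_uz_v$ over the edges of these trees, plus the sum of $1-z_v$ over the factors outside all branch sets. Let $\ell(z)$ be a linear form on the branch-set factors whose coefficients are all nonzero and sum to zero within each branch set.

Let $\theta^0$ consist of the nonconstant coefficients of

$$
-\Lambda_1\Psi+\Lambda_2\ell-\Lambda_3W,
$$

where $\Lambda_1>2n$, $\Lambda_2$ and $\Lambda_3$ are chosen sufficiently large, in that order. For $a\in\mathbb R^n$ with $\|a\|_1\le n$, form $\theta(a)$ by adding $a$ to the main effects of one factor from each designated branch set.

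A maximizing arm must have $W=0$. It then has $\ell=0$, and it must also have $\Psi=0$. So for a constant $h_0$,

$$
h(\theta(a))=h_0+\max_{y'\in\mathcal C}\langle a,y'\rangle. \tag{A.5}
$$

The support of $\theta(a)$ does not depend on $a$. It consists of all main effects and some edges, so it is strongly hereditary. Its entries can be made to exceed $\Lambda\sqrt N$ in absolute value.

**Two priors.** Let $B$ be $N^{-1/2}$ times the $N\times n$ matrix of assigned levels of the $n$ perturbed factors. The matrix $B^\top B$ is nonrandom and has trace $n$. Put $\kappa=100/(\lambda\delta)$. Let $\Pi$ project onto the eigenspaces of $B^\top B$ with eigenvalues above $\kappa^2$, so that its rank is at most $n/\kappa^2$.

Draw $y$ from either law, and independent standard normal vectors $\zeta\in\mathbb R^n$ and $\eta\in\mathbb R^N$. Set

$$
a=\kappa^{-1}(\lambda y+\Pi\zeta),\qquad Y_i(z)=N^{-1/2}\sum_e\theta_e(a)g_e(z)+\eta_i .
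$$

Subtract the known contribution of $\theta^0$. Given $y$ and the assignment, the outcome vector is Gaussian with mean $\kappa^{-1}\lambda By$ and covariance

$$
I_N+\kappa^{-2}B\Pi B^\top\succcurlyeq\kappa^{-2}BB^\top .
$$

It can therefore be generated from $\lambda y+\mathcal N(0,I_n)$ by applying $\kappa^{-1}B$ and adding independent noise. Every test between the two priors has average error probability at least $3/8$.

**Separation.** Put $r=\lambda\delta n/(4\kappa)$, which is a constant multiple of $\delta^2n$. Let $\mathcal E$ be the event that $\|\Pi\zeta\|_1\le\kappa r$, that $\sqrt N|\overline\eta|\le r$, and that Condition 2 holds. Since $\mathbb E\|\Pi\zeta\|_1\le n/\kappa$, the first requirement fails with probability at most $0.04$. Hence $\mathbb P(\mathcal E)\ge7/8$ when $N$ and $r$ are large.

On $\mathcal E$ we have $\|a\|_1\le n$. By (A.5), $\sqrt N\gamma$ is then within $2r$ of

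$$
h_0+\kappa^{-1}\lambda\max_{y'\in\mathcal C}\langle y,y'\rangle .
$$

This quantity equals $h_0+\lambda n/\kappa$ under the first law, and is smaller by at least $8r$ under the second. So on $\mathcal E$, an estimate with error below $2r/\sqrt N$ identifies the prior.

Under the equal mixture of the priors, the probability that $\mathcal E$ holds and the error is at least $2r/\sqrt N$ is thus at least $3/8-1/8=1/4$. Some fixed population in $\mathcal E$ has at least this error probability. □

We next construct the code. Fix $J\in\{0,1,\dots,\infty\}$ and put

$$
M_j=16^{2^j},\qquad q_j=M_{\min(j,J)}=2^{s_j},\qquad n_j=M_j/4 .
$$

Identify the field $\mathbb F_{q_j}$ linearly with $\mathbb F_2^{s_j}$. A *level-$0$ encoding* of a secret $x\in\mathbb F_{16}$ is its four bits.

To form a *level-$(j+1)$ encoding* of $x\in\mathbb F_{q_{j+1}}$, choose a polynomial

$$
f(t)=c_0+c_1t+c_2t^2+c_3t^3+c_4t^4
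$$

over $\mathbb F_{q_j}$. The coefficients $c_0,c_1,c_2$ are free. If $j<J$, the pair $(c_3,c_4)$ consists of the $2s_j$ bits of $x$. If $j\ge J$, it is $(x,0)$.

List the values of $f$ at all field elements, each $M_j/q_j$ times. Concatenate level-$j$ encodings of these $M_j$ values, which we call the *children*. Level-$j$ encodings have length $n_j$. A *random encoding* chooses all free coefficients, at all levels, independently and uniformly.

**Lemma 5** (Distant but indistinguishable encodings).

*(i) Level-$j$ encodings of different secrets differ in at least $\delta_jn_j$ places, where $\delta_j=\frac14\prod_{i<j}(1-4/q_i)$.*

*(ii) Let $\mu_{j,x}$ be the law of $\lambda y+\mathcal N(0,I_{n_j})$ for a random level-$j$ encoding $y$ of $x$. There is a probability measure $\nu_j$ with $\mu_{j,x}\ge(1-M_j^{-2})\nu_j$ for all $x$.*

*Proof.* Part (i) follows by induction, since distinct polynomials of degree at most four agree at no more than four points.

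For (ii), the minimum of the densities of $\mathcal N(\lambda,1)$ and $\mathcal N(-\lambda,1)$ has mass at least $1-\lambda$. Since $(1-\lambda)^4\ge1-M_0^{-2}$, the claim holds at level $0$.

Suppose it holds at level $j$, and write $\mu_{j,x}=(1-M_j^{-2})\nu_j+M_j^{-2}\omega_{j,x}$ with $\omega_{j,x}$ a probability measure. Generate a noisy level-$(j+1)$ encoding by declaring each child *open* with probability $M_j^{-2}$, independently of the other children and of $f$. Draw an open child from the appropriate $\omega_{j,\cdot}$, and any other child from $\nu_j$.

The values of $f$ at up to three distinct points are independent and uniform, whatever the secret. So given any set of at most three open children, the law of the output does not depend on the secret. Four or more children are open with probability at most $(M_j\cdot M_j^{-2})^4=M_{j+1}^{-2}$. □

Let $\mathcal C_{j,m}$ be the set of concatenations of $m$ level-$j$ encodings of $0$. Compare $m$ independent random encodings of $0$ with $m$ independent random encodings of $1$. By Lemma 5, these two laws meet the requirements of Lemma 4 with

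$$
n=mn_j,\qquad\delta=\delta_j,\qquad\text{provided that } m\le M_j^2/4. \tag{A.6}
$$

It remains to realize $\mathcal C_{j,m}$ in suitable graphs.

### A.5 Proof of Theorem 2

Take $J=\infty$. Then $\delta_j\ge\frac14(1-\sum_i4/M_i)>1/6$ for all $j$.

**A layout of linear area.** A *board* is a square array of cells. Each side of a cell carries a bit, shared by adjacent cells. Each cell imposes homogeneous linear equations over $\mathbb F_2$ on its four bits. A cell can thus pass a bit along a wire, branch a wire, let two wires cross, or add its vertical bit to its horizontal bit. Bits not mentioned below are forced to be zero.

We construct a board of side $b_j$ with $n_j$ designated bits and with $s_j$ bits on its left edge, called *ports*. Its solutions, restricted to the ports and the designated bits, will be exactly the pairs consisting of a secret and a level-$j$ encoding of it. At level $0$, take $b_0=4$ and let the four ports be the designated bits.

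For level $j+1$, arrange $M_j$ level-$j$ boards in $\sqrt{M_j}$ columns of equal height, and proceed as follows.

1. To the left of each column, place a corridor of $5s_j$ vertical wires. They carry the bits of $(c_0,\dots,c_4)$.
2. Along the top, place $5s_j$ horizontal wires that join corresponding wires of all corridors. Extend the $2s_j$ wires carrying $(c_3,c_4)$ to the left edge, to form the new ports.
3. In the row of each port of a child, start a horizontal wire with value zero at the left of its corridor. Let it add the appropriate vertical bits on its way to the port.

Step 3 gives each child the required value of $f$, because every bit of that value is an $\mathbb F_2$-linear function of the coefficient bits. After padding with zero cells, the new board has side $b_{j+1}=\sqrt{M_j}\,(b_j+5s_j)$. Since $n_{j+1}=M_jn_j$,

$$
\frac{b_j}{\sqrt{n_j}}=2+\sum_{i<j}\frac{5s_i}{\sqrt{n_i}}\le18 .
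$$

Given $b\ge b_1$, choose $j\ge1$ with $b_j\le b<b_{j+1}$. Place $m=\lfloor b/b_j\rfloor^2$ level-$j$ boards in a board of side $b$, and force their ports to be zero. The designated bits then range over $\mathcal C_{j,m}$. As $s_j\le b_j$ and $M_j\ge256$,

$$
m\le36M_j\le M_j^2/4,\qquad mn_j\ge(b/36)^2. \tag{A.7}
$$

**From boards to quadratic polynomials.** With auxiliary bits, the equations of a cell can be written using $x=0$, $x=y$ and $x\oplus y\oplus z=0$. Draw this system inside the cell, with its four side bits at the midpoints of the sides. Replace each crossing of wires $x$ and $y$ by the planar system

$$
u=x\oplus y,\qquad y'=u\oplus x,\qquad x'=u\oplus y .
$$

Give the three kinds of equation the penalties $x$, $(x-y)^2$ and $(x+y+z-2v)^2$, where $v$ is a new bit. The graph of the last penalty is a triangle with $v$ inside. We draw it locally, on copies of $x,y,z$ tied to the originals by equalities. The sum of the penalties then has a planar graph, and its zero set projects onto the solutions of the cell.

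There are only finitely many types of cell. By thickening their drawings, one sufficiently fine grid contains each of their graphs as a minor, with the midpoints of its sides in the branch sets of the side bits. Place these fine grids side by side and tie adjacent midpoints by equality penalties. Finally, replace each grid vertex by a $2\times2$ square, so that all branch sets have at least two vertices.

This realizes $\mathcal C_{j,m}$ in a grid of side $Cb$, for an absolute constant $C$. Take $b=\lfloor k/C\rfloor$. Lemma 4, (A.6) and (A.7) prove the theorem. □

### A.6 Proof of Theorem 3

Choose the largest $J$ with $s:=4\cdot2^J\le w/9$. Then $s>w/18$, and $s_i\le s$ for all $i$.

Consider the $m$ recursion trees that define $\mathcal C_{j,m}$. Give each leaf its four designated bits. Give each internal node the bits of its polynomial, which include the bits of its secret. Use linear penalties to force the root secrets to be zero, and likewise each coefficient $c_4$ that the construction sets to zero.

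Each secret bit of a level-$i$ child is tied to its parent by a parity equation in at most $5s_i+1$ bits $x_l$. Enforce this equation by the penalty

$$
\Big(\sum_lx_l-2\sum_{l=1}^{3s_i}v_l\Big)^2,
$$

with new bits $v_l$. Let $\Psi$ be the sum of all penalties, and let $H$ be its graph.

To decompose $H$, use one bag for the bits of each node. Between a parent and a child, insert a bag holding the parent's bits and the child's secret. For each parity equation of that child, attach a copy of this bag enlarged by the equation's new bits. This is a tree decomposition with bags of size at most $9s\le w$.

Attach a pendant vertex to every vertex of $H$. The treewidth is still at most $w$, and $H$ is now a minor with branch sets of size two. There are $n/n_i$ nodes at level $i$, where $n=mn_j$, and each accounts for $O(s_i^3)$ vertices and edges. Since $\sum_is_i^3/n_i$ is bounded uniformly in $J$, the graph has at most $C_1n$ vertices and edges in total, for an absolute constant $C_1\ge4$.

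Choose $j$ with $n_j\le K/C_1<n_{j+1}$, and put $m=\lfloor K/(C_1n_j)\rfloor$. Then $m<M_j\le M_j^2/4$, $n\ge K/(2C_1)$ and $2^j\le\log_2K$. Add isolated vertices to reach $K$ factors, and let $\mathbb M$ consist of the vertices and edges. Then $|\mathbb M|\le2K$. Using $1-x\ge4^{-x}$ on $[0,1/2]$,

$$
\delta_j\ge\tfrac16(1-4\cdot2^{-s})^j\ge\tfrac16(\log_2K)^{-8\cdot2^{-s}} .
$$

As $s\ge4$, we have $\delta_j^2n\ge cK/\log K$. So Lemma 4 applies for large $K$ and gives $R(\mathbb M)\ge c\,\delta_j^2n$, which implies the stated bound. □

### A.7 Proof of Corollary 1

Theorem 1 shows that (ii) implies (i). By Robertson and Seymour (1986), for every $k$, all graphs of sufficiently large treewidth have a $k\times k$ grid minor. A minor-closed class of unbounded treewidth therefore contains all grids, and hence all planar graphs. Apply Theorem 2 to the grid of side $\lfloor\sqrt K\rfloor$, padded with isolated vertices. This gives $R(\mathbb M)\ge cK$ for all large $K$, so (i) fails.

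By Mader (1967), the graphs in a proper minor-closed class have bounded average degree. The same holds for their subgraphs, so they have bounded degeneracy and $O(K)$ cliques. Thus $|\mathbb M|=O(K)$, and Proposition 1 gives the matching upper bound. □
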